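# The Price of Convexity in Online-Within-Online Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a Meta-Learning method can express when its meta-objective is convex. The two standard examples learn a bias vector or a feature map, which in dimension $d$ take $d$ and $d^2$ meta-parameters. We ask what can be done with $d^\beta$ meta-parameters. For tasks related through hidden types of the input coordinates, we show that the best regret a convex meta-objective can certify is, as $d\to\infty$, a step function of $\beta$. It is the value of an explicit linear program, and it is attained by moments of order $\lfloor\beta\rfloor$. We compute the steps for tasks of $n$ points which share $K$ bias vectors. For $2k<\beta<2k+2$, the optimal regret per task is asymptotically $(k!\,K)^{1/(2k)}\sqrt n$, and an efficient, fully online method attains it. The lower bounds use no computational assumption.

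## 1 Introduction

A learner facing many related tasks should improve from one task to the next. A common way to guarantee this is to parametrize an inner algorithm, bound its error by a convex function of the meta-parameter, and minimize these functions online. Denevi, Stamos, Ciliberto and Pontil [6] develop this approach in the *Online-Within-Online* (OWO) setting, where both the tasks and their datapoints arrive sequentially. Their framework is general, and they instantiate it twice: with a bias vector and with a feature map.

It is natural to wonder what else the approach contains. Suppose that the tasks share $K$ biases rather than one. An oracle knowing the biases has regret at most $\sqrt{2n\log K}$ per task. A feature map treats them as a subspace and pays about $\sqrt{Kn}$. The biases are only $Kd$ numbers, so one may hope for a better convex parametrization of moderate size. This leads to our question.

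*What is the best guarantee that a convex meta-objective with a given number of meta-parameters can provide?*

We put no restriction on the inner algorithms, on the shape of the parameter set or on the running time. The key step is a geometric statement: on a suitable small set of coordinates, any convex parametrization with somewhat fewer than $d^{q+1}$ parameters is no more powerful than moments of order $q$. The closest bound we know of [8] has exponent $(q+1)/2$; see App. A for a discussion of previous work.

**Contributions.** First, we determine the limiting optimal guarantee for every hidden-type model and every non-integer $\beta$. Second, we give an efficient OWO method for $K$ biases, based on higher-order feature maps. Third, we prove that this method is optimal, including its leading constant. In particular, for fixed $n$ and $K$ and large $d$:

- With $d^{2-\epsilon}$ meta-parameters, nothing can be gained even from two biases.
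- With $d^{4-\epsilon}$ meta-parameters, the feature map of [6] is still optimal up to a factor $O(\sqrt{\log n})$.
- For large $n$, matching the oracle up to a constant takes $d^{\Theta(\log K)}$ meta-parameters.

**Paper organization.** Sec. 2 describes the setting and Sec. 3 recalls two classical tools. Sec. 4 contains the general characterization. In Sec. 5 we present the method for several biases, and in Sec. 6 we show its optimality. We conclude in Sec. 7. The longer computations are in the appendix.

## 2 Setting

A task is a dataset $Z=(x_i,y_i)_{i=1}^n$ with inputs in $\mathbb R^d$. At step $i$, an inner algorithm with meta-parameter $\theta$ sees $x_i$, predicts $\hat y_i$, and then sees $y_i$. Its cumulative error is $\mathcal E(Z,\theta)=\sum_i\ell(\hat y_i,y_i)$. A meta-algorithm updates $\theta$ between tasks.

**Definition 1** (Convex scheme). *A convex scheme of dimension $D$ consists of a convex set $\Theta\subseteq\mathbb R^D$, an online algorithm for each $\theta\in\Theta$, and a convex meta-objective $U_Z:\Theta\to\mathbb R$ for each dataset $Z$, such that $\mathcal E(Z,\theta)\le U_Z(\theta)$ for all $Z$ and $\theta$.*

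Both examples of [6] are convex schemes. In the notation of that paper, for a $1$-Lipschitz loss, [6, Prop. 2] gives
$$U_Z(\theta)=n\mathcal L_Z(\theta)+\frac1{2\lambda}\sum_{i=1}^n\frac1i\|x_i\|_{\theta,*}^2. \tag{1}$$
Here $\mathcal L_Z$ is the minimum regularized empirical risk, which is convex in $\theta$. The last term is constant for the bias and linear for the feature map.

Except in Sec. 5, we use the matrix completion formulation from the experiments of [6], in which a coordinate is an item and a task is a user.

**Assumption 1** (Hidden types). *Each input $x_i$ is a canonical basis vector, with index $v_i\in[d]=\{1,\dots,d\}$. The labels are in $\{\pm1\}$ and $\ell(\hat y,y)=|\hat y-y|$. We are given a set of types $\Sigma=\{\pm1\}^b$ and a non-empty class $\mathcal G$ of functions $\Sigma\to[-1,1]$. The tasks share an unknown $\sigma\in\Sigma^d$, and each task is compared with the best predictor $(g(\sigma_v))_{v=1}^d$, $g\in\mathcal G$.*

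The error of this best predictor is
$$L_Z(\sigma)=n-G_Z(\sigma),\qquad G_Z(\sigma)=\sup_{g\in\mathcal G}\sum_{i=1}^n y_i\,g(\sigma_{v_i}).$$

**Definition 2** (Certified regret). *A scheme certifies regret $R$ if, for every $\sigma\in\Sigma^d$, there is $\theta_\sigma\in\Theta$ with $U_Z(\theta_\sigma)\le L_Z(\sigma)+R$ for all $Z$. We let $\mathrm{Reg}(d,D)$ be the infimum of such $R$ over all convex schemes of dimension $D$.*

This is the regret per task guaranteed, as the number of tasks grows, by a no-regret meta-algorithm run on the functions $U_Z$. One could ask only that $\inf_\theta\mathbb E[U_Z(\theta)-L_Z(\sigma)]\le R$ for each $\sigma$ and each distribution of datasets. This gives the same infimum by the separating hyperplane theorem, since there are finitely many datasets and each $U_Z$ is convex.

**Example 1** ($K$ biases). *Let $b=K$ and let $\mathcal G$ consist of the $K$ coordinate functions. Then $\sigma$ lists $K$ vectors $\mu_1,\dots,\mu_K\in\{\pm1\}^d$, and each task is compared with the best of them.*

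**Example 2** (Shared features). *Let $\varphi$ map $\Sigma$ into the Euclidean unit ball of $\mathbb R^K$ and let $\mathcal G=\{\langle\gamma,\varphi(\cdot)\rangle:\|\gamma\|_2\le1\}$. The predictors then lie in an unknown subspace of dimension at most $K$.*

## 3 Preliminaries: hypercontractivity and centroids

We write a function on a Boolean cube as $f=\sum_S\hat f(S)\chi_S$, where $\chi_S$ is the product of the bits in $S$, and we let $T_\rho f=\sum_S\rho^{|S|}\hat f(S)\chi_S$. Norms are taken w.r.t. the uniform distribution.

**Lemma 1** (Hypercontractivity, see [16, Ch. 9 and 11]). *For $\rho\in(0,1]$, we have $\|T_\rho f\|_2\le\|f\|_{1+\rho^2}$. Moreover, a polynomial $F$ of degree $r$ in independent standard Gaussian variables satisfies $\|F\|_2\le3^r\|F\|_1$.*

**Lemma 2** (Minkowski–Radon inequality, see [9]). *Let $Q\subset\mathbb R^D$ be compact and convex, with centroid $\theta_c$ computed in its affine hull. If $\phi$ is affine and non-negative on $Q$, then $\max_Q\phi\le(D+1)\phi(\theta_c)$.*

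Two distributions on $\Sigma^I$ *agree to order $q$* if they have the same marginal on every set of at most $q$ coordinates. A distribution is *$q$-wise uniform* if it agrees to order $q$ with the uniform one. Throughout, logarithms are natural and
$$\Lambda=2+\log(D+1),\qquad \varepsilon(m,b,q)=8\left[(D+1)\Big(\frac{2m^2\Lambda^b}{d}\Big)^{q+1}\right]^{1/4}.$$

## 4 Optimal convex schemes

In this section we characterize $\mathrm{Reg}(d,D)$. We start from the geometric statement, which does not involve the loss or the inner algorithm.

**Proposition 3** (Restriction to few coordinates). *Let $(\theta_\sigma)_{\sigma\in\Sigma^d}$ be any points in $\mathbb R^D$, with convex hull $Q$. Let $V_1,\dots,V_m\subseteq[d]$ be disjoint sets of size $N=\lfloor d/m\rfloor\ge1$, let $q\ge0$ be an integer, and let $\varepsilon=\varepsilon(m,b,q)$. There exist a set $I$, consisting of one coordinate from each $V_l$, and a point $\bar\theta(\pi)\in Q$ for each distribution $\pi$ on $\Sigma^I$, with the following property.*

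*If $U:Q\to\mathbb R$ is convex and $L:\Sigma^I\to\mathbb R$ satisfies $U(\theta_\sigma)\le L(\sigma_I)$ for all $\sigma$, then, for every $\pi'$ agreeing with $\pi$ to order $q$,*
$$U(\bar\theta(\pi))\le\mathbb E_{\pi'}L+\varepsilon\,(\max L-\min L). \tag{2}$$

**Proof.** By convexity, $U\le\max L$ on $Q$. We may therefore assume that $\varepsilon<1$ and that $L$ is not constant. After rescaling, $\min L=0$ and $\max L=1$.

*Choice of $I$.* Identify $\Sigma^d$ with the cube indexed by $[d]\times[b]$. For a set $S$ of bits, let $\mathrm{supp}\,S\subseteq[d]$ be the set of coordinates it touches. Let $\mathcal V$ be the space of functions $\sigma\mapsto\phi(\theta_\sigma)$ with $\phi$ affine, so that $\dim\mathcal V\le D+1$. Set $\rho^{-2}=\Lambda-1$, let $\Pi$ be the orthogonal projection onto $T_\rho\mathcal V$, and put $\kappa_S=\|\Pi\chi_S\|_2$. Then $\sum_S\kappa_S^2=\mathrm{Tr}\,\Pi\le D+1$, and
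$$|\hat f(S)|=\rho^{-|S|}|\langle T_\rho f,\Pi\chi_S\rangle|\le\rho^{-|S|}\kappa_S\|T_\rho f\|_2\qquad\text{for all }f\in\mathcal V. \tag{3}$$

Draw one coordinate from each $V_l$, uniformly and independently, to form $I$, and define
$$w(I)=\sum_{S:\ \mathrm{supp}\,S\subseteq I,\ |\mathrm{supp}\,S|>q}\rho^{-|S|}\kappa_S.$$
There are $\binom ms N^s$ supports of size $s$ which can lie in $I$, and each does so with probability $N^{-s}$. For each of them, the sum of $\rho^{-2|S|}$ over the sets $S$ with that support is at most $(1+\rho^{-2})^{bs}=\Lambda^{bs}$. By the Cauchy–Schwarz inequality,
$$(\mathbb E\,w(I))^2\le(D+1)\sum_{s>q}\binom ms\Big(\frac{\Lambda^b}N\Big)^s\le(D+1)\sum_{s>q}\frac1{s!}\Big(\frac{2m^2\Lambda^b}d\Big)^s\le2\Big(\frac\varepsilon8\Big)^4.$$
Here we used $N\ge d/(2m)$ and $2m^2\Lambda^b/d<1$, the latter following from $\varepsilon<1$. We fix $I$ with $w(I)\le\sqrt2\,(\varepsilon/8)^2$.

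*Choice of $\bar\theta$.* Extend any distribution on $\Sigma^I$ to $\Sigma^d$ by making the other coordinates independent and uniform. Let $\delta=\varepsilon/4$, let $\theta_c$ be the centroid of $Q$, and set
$$\bar\theta=\bar\theta(\pi)=(1-2\delta)\,\mathbb E_\pi\theta_\sigma+\delta\,\mathbb E_{\rm unif}\theta_\sigma+\delta\,\theta_c.$$

*Proof of Eq. (2).* We may assume $U(\bar\theta)\ge0$. The point $\bar\theta$ is in the relative interior of $Q$, so there is an affine function $\psi\le U$ on $Q$ with $\psi(\bar\theta)=U(\bar\theta)$. Then $\phi=1-\psi$ is non-negative on $Q$ and $\phi(\bar\theta)\le1$.

Let $f(\sigma)=\phi(\theta_\sigma)$. The second term in $\bar\theta$ gives $\|f\|_1\le1/\delta$. The third gives $\phi(\theta_c)\le1/\delta$, and hence $\|f\|_\infty\le(D+1)/\delta$ by Lemma 2. With $p=1+\rho^2$, Lemma 1 yields
$$\|T_\rho f\|_2\le\|f\|_1^{1/p}\|f\|_\infty^{1-1/p}\le(D+1)^{\rho^2}/\delta\le e/\delta.$$
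The means of $\chi_S$ under $\pi$ and $\pi'$ coincide unless $S$ appears in $w(I)$. By Eq. (3),
$$|\mathbb E_\pi f-\mathbb E_{\pi'}f|\le2e\,w(I)/\delta\le\varepsilon/2.$$
Since $\psi(\theta_\sigma)\le L(\sigma_I)$, we get $\mathbb E_\pi\psi(\theta_\sigma)\le\mathbb E_{\pi'}L+\varepsilon/2$. Finally, $\psi\le1$ on $Q$, so
$$U(\bar\theta)=\psi(\bar\theta)\le(1-2\delta)\big(\mathbb E_{\pi'}L+\varepsilon/2\big)+2\delta\le\mathbb E_{\pi'}L+\varepsilon.\qquad\blacksquare$$

We now define the heights of the steps. Let $\mathcal T$ be the binary tree whose $2^n-1$ nodes are the sign sequences of length less than $n$, and write $y_{<i}=(y_1,\dots,y_{i-1})$. The *Rademacher complexity of order $q$* is
$$\mathfrak R_q=\max_{(\pi_y)}\ \frac1{2^n}\sum_{y\in\{\pm1\}^n}\mathbb E_{\tau\sim\pi_y}\ \sup_{g\in\mathcal G}\sum_{i=1}^n y_i\,g(\tau_{y_{<i}}), \tag{4}$$
where the maximum is over families of distributions $\pi_y$ on $\Sigma^{\mathcal T}$ which all agree to order $q$.

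This linear program does not depend on $d$, and its value is non-increasing in $q$. For $q=0$ the types may depend freely on the labels, and we obtain the sequential Rademacher complexity [18] of Independent-Task Learning (ITL). For $q\ge2^n-1$ they cannot depend on the labels, and we obtain that of the oracle knowing $\sigma$.

**Theorem 4** (Optimal certified regret). *Let Asm. 1 hold, let $d\ge2^n$ and let $q\ge0$ be an integer.*

1. *For every $D$, we have $\mathrm{Reg}(d,D)\ge\mathfrak R_q-2n\,\varepsilon(2^n,b,q)$.*
2. *If $D\ge(2^bd)^q$, then $\mathrm{Reg}(d,D)\le\mathfrak R_q$.*

*Consequently, for every non-integer $\beta>0$,*
$$\lim_{d\to\infty}\mathrm{Reg}\big(d,\lfloor d^\beta\rfloor\big)=\mathfrak R_{\lfloor\beta\rfloor}.$$

**Proof.** *Point 1.* Take a scheme certifying $R$ and apply Prop. 3 to its points $\theta_\sigma$, with $m=2^n-1$. Identify $I$ with $\mathcal T$. Let $Z(y)$ be the dataset with labels $y$ whose $i$-th input is the coordinate $y_{<i}$. Let $(\pi_y)$ be optimal in Eq. (4) and set $\bar\theta=\bar\theta(\pi_{y^0})$ for one fixed $y^0$.

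We apply Eq. (2) with $U=U_{Z(y)}$, $L=L_{Z(y)}+R$ and $\pi'=\pi_y$. For every $y$, this gives
$$\mathcal E(Z(y),\bar\theta)\le n+R-\mathbb E_{\pi_y}G_{Z(y)}+2n\varepsilon.$$
For uniform $y$, each label is independent of the corresponding prediction, so the left side has mean at least $n$. Averaging over $y$ proves the claim.

*Point 2.* Let $\theta_\sigma$ be the $q$-th tensor power of the vector $(\mathbf 1_{\sigma_v=a})_{v\in[d],a\in\Sigma}$, and let $\Theta$ be the convex hull of these points. Two distributions on $\Sigma^d$ give $\theta_\sigma$ the same mean exactly when they agree to order $q$. Define
$$\Psi_Z(\theta)=\max\{\mathbb E_\pi G_Z:\ \mathbb E_\pi\theta_\sigma=\theta\},\qquad U_Z=n-\Psi_Z+\mathfrak R_q.$$
The function $\Psi_Z$ is concave and $\Psi_Z(\theta_\sigma)\ge G_Z(\sigma)$. It remains to construct the inner algorithms, which we do by backward induction as in [5, 18].

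Fix $\theta$. Let $\Psi_n=\Psi_Z(\theta)$ and $\Psi_{i-1}=\max_{v_i}\mathbb E_{y_i}\Psi_i$, with $y_i$ uniform, so that $\Psi_i$ is a function of the first $i$ datapoints. Changing one label changes $\Psi_n$, and hence every $\Psi_i$, by at most $2$. The prediction
$$\hat y_i=\tfrac12\big(\Psi_i|_{y_i=1}-\Psi_i|_{y_i=-1}\big)$$
therefore lies in $[-1,1]$, and it satisfies $\Psi_i\le\Psi_{i-1}+y_i\hat y_i$. It follows that
$$\mathcal E(Z,\theta)=n-\sum_iy_i\hat y_i\le n-\Psi_Z(\theta)+\Psi_0.$$

The maximizing inputs in the recursion define a map $v:\mathcal T\to[d]$, and $\Psi_0$ is the average of $\Psi_Z(\theta)$ over the $2^n$ datasets generated by this map. The distributions attaining these $2^n$ values agree to order $q$, and so do their images under $\sigma\mapsto(\sigma_{v(u)})_{u\in\mathcal T}$. Hence $\Psi_0\le\mathfrak R_q$, as required. ∎

Thus increasing $D$ from $(2^bd)^q$ up to $d^{q+1}/\mathrm{polylog}(d)$ brings no asymptotic benefit. Moments of order one and two, which have the sizes of a bias and of a feature map, are optimal on the first two steps above ITL.

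## 5 Method for several biases

The scheme in Thm. 4 need not be efficient, and in Ex. 1 its dimension is exponential in $K$. In this section we give a scheme without these defects. It does not require Asm. 1, only the following condition, which holds in Ex. 1 with $B^2=d$.

**Assumption 2** (Lipschitz loss and bounded biases). *The losses $\ell_i=\ell(\cdot,y_i)$ are convex and $1$-Lipschitz. For some $B\geq1$, all inputs $x$ and biases $\mu_1,\dots,\mu_K\in\mathbb R^d$ satisfy $\|x\|_2\le1$, $\|\mu_j\|_2\le B$ and $|\langle\mu_j,x\rangle|\le1$.*

Fix $k\ge1$. The meta-parameter is $\theta=(\theta^{(1)},\dots,\theta^{(k)})$, where $\theta^{(r)}$ is any matrix acting on $(\mathbb R^d)^{\otimes r}$. For $d\ge2$ it has at most $2d^{2k}$ entries.

> **Algorithm 1** Within-task algorithm of order $k$
>
> **Initialization** $u^{(0)}_i=1$ for all $i$, and $u_0^{(r)}=0$ for $1\le r\le k$
>
> **For** $i=1$ to $n$
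> - Predict $\hat y_i=\sum_{r=1}^k\binom{n-i}{k-r}\big\langle u_{i-1}^{(r)},\ \theta^{(r)}(u_{i-1}^{(r-1)}\otimes x_i)\big\rangle$
> - Compute $s_i\in\partial\ell_i(\hat y_i)$
> - Update $u_i^{(r)}=u_{i-1}^{(r)}-s_i\,u_{i-1}^{(r-1)}\otimes x_i$ for $1\le r\le k$

For $k=1$, this is pre-conditioned Subgradient Descent as in [6, Alg. 7], with a constant step size. For any $s\in[-1,1]^n$, let $\hat y_i(\theta,s)$ be the predictions obtained by using $s$ in the updates. They are linear in $\theta$.

> **Algorithm 2** Meta-algorithm
>
> **Initialization** $\theta_1=0$, step size $\eta>0$
>
> **For** $t=1$ to $T$
> - Run Alg. 1 with $\theta_t$ over $Z_t$, obtaining $s_t$
> - Accumulate the gradient $\nabla_t$ of $\theta\mapsto\sum_is_{t,i}\,\hat y_{t,i}(\theta,s_t)$
> - Update $\theta_{t+1}=\theta_t-\eta\nabla_t$

Both algorithms take $O(d^{2k})$ operations per datapoint and store no past data. To analyze them, set
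$$A=(k!\,K)^{1/(2k)}\sqrt n,\qquad\lambda=\frac{(k!)^2}{2kA^{2k-1}},\qquad\theta_\mu^{(r)}=2\lambda\sum_{j=1}^K\mu_j^{\otimes r}(\mu_j^{\otimes r})^\top.$$

**Proposition 5** (Linearized regret of Alg. 1). *Let Asm. 2 hold. For every $s\in[-1,1]^n$ and every $j$,*
$$\sum_{i=1}^ns_i\big(\hat y_i(\theta_\mu,s)-\langle\mu_j,x_i\rangle\big)\le A+3\sqrt{kn}.$$

The proof is in App. B. Following the dual viewpoint of [6], we take as meta-objective
$$U_Z(\theta)=\max_{s\in[-1,1]^n}\sum_{i=1}^n\big(s_i\hat y_i(\theta,s)-\ell_i^*(s_i)\big). \tag{5}$$

**Theorem 6** (Cumulative error bound). *Let Asm. 2 hold. Alg. 1 and Eq. (5) form a convex scheme, and $U_Z(\theta_\mu)\le\min_j\sum_i\ell_i(\langle\mu_j,x_i\rangle)+A+3\sqrt{kn}$. Moreover, for a suitable $\eta$ and any sequence of tasks, Alg. 2 satisfies*
$$\frac1T\sum_{t=1}^T\Big(\mathcal E(Z_t,\theta_t)-\min_j\sum_{i=1}^n\ell_{t,i}(\langle\mu_j,x_{t,i}\rangle)\Big)\le A\Big(1+\frac{k(nB^2)^k}{\sqrt T}\Big)+3\sqrt{kn}.$$

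**Proof.** The function $U_Z$ is a maximum of affine functions. At the subgradients used by Alg. 1, the sum in Eq. (5) equals $\mathcal E(Z,\theta)$, by the equality case of the Fenchel–Young inequality. The bound on $U_Z(\theta_\mu)$ follows from Prop. 5 and the same inequality.

By convexity of the losses and Prop. 5, the average regret is at most
$$A+3\sqrt{kn}+\frac1T\sum_t\langle\nabla_t,\theta_t-\theta_\mu\rangle.$$
We have $\|u_{i}^{(r)}\|_2\le\binom ir$ and $\sum_i\binom{n-i}{k-r}\binom{i-1}{r-1}=\binom nk$. Hence $\|\nabla_t\|_F\le\Gamma:=kn^{2k}/k!$. Also, $\|\theta_\mu\|_F\le H:=2\lambda kKB^{2k}$. With $\eta=H/(\Gamma\sqrt T)$, the standard bound for online Gradient Descent [20] gives
$$\sum_t\langle\nabla_t,\theta_t-\theta_\mu\rangle\le\frac{H^2}{2\eta}+\frac{\eta T\Gamma^2}2=kA(nB^2)^k\sqrt T.\qquad\blacksquare$$

## 6 Example: the steps for several biases

In this section we return to Ex. 1 and show that the scheme above is optimal. The first result holds at finite sizes, and the second identifies the constant. Their proofs are in App. C and App. D.

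**Theorem 7** (Non-asymptotic steps). *Consider Ex. 1 with $K\ge2$ and $k\ge1$. If*
$$2d^{2k}\le D\le\Big(\frac d{32K^{2/k}\Lambda}\Big)^{2k+2}-1,$$
*then, for every $n$,*
$$\tfrac18\min\big\{n,\ K^{1/(2k)}\sqrt n\big\}\le\mathrm{Reg}(d,D)\le\min\big\{n,\ 4\sqrt k\,K^{1/(2k)}\sqrt n\big\}.$$

When $D=\lfloor d^\beta\rfloor$ with $2k<\beta<2k+2$, the condition allows $K$ to grow as a small power of $d$.

**Theorem 8** (Heights of the steps). *Consider Ex. 1 with $K\ge2$. Then $\mathfrak R_0=\mathfrak R_1=n$. For $k\ge1$ and $q\in\{2k,2k+1\}$, let $r_{q,K}$ be any limit point of $\mathfrak R_q/\sqrt n$ as $n\to\infty$.*

1. *For fixed $k$ and $K\to\infty$, we have $r_{q,K}=(1+o(1))\,(k!\,K)^{1/(2k)}$.*
2. *Whenever $K\ge12^k$, we have $\frac16\sqrt k\,K^{1/(2k)}\le r_{q,K}\le4\sqrt k\,K^{1/(2k)}$.*

Letting $d$, then $n$, then $K$ tend to infinity, Thm. 4 and Thm. 8 give the following picture.

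| Meta-parameters $d^\beta$ | Optimal certified regret per task |
|---|---|
| $0<\beta<2$ | $n$ |
| $2<\beta<4$ | $K^{1/2}\sqrt n$ |
| $4<\beta<6$ | $(2K)^{1/4}\sqrt n$ |
| $2k<\beta<2k+2$ | $(k!\,K)^{1/(2k)}\sqrt n$ |

**Comparison with the feature map.** For the feature map of [6], take $\theta=\frac1{Kd}\sum_j\mu_j\mu_j^\top$. Then $\langle\mu_j,\theta^\dagger\mu_j\rangle\le Kd$ and $\|x_i\|_{\theta,*}^2=1/d$. Optimizing the regularization parameter in Eq. (1) certifies $\sqrt{Kn(1+\log n)}$. For $K\le n$, Thm. 7 shows that no convex scheme improves on this by more than $O(\sqrt{\log n})$ until $D$ is about $(d/K^2)^4$.

**Comparison with the oracle.** Fix $C\ge7$ and let $K$ be large. With $k=\lceil\log K\rceil$, Thm. 6 certifies $C\sqrt{n\log K}$. With $k=\lfloor\gamma\log K\rfloor$ and $\gamma=\gamma(C)$ small, the lower bound in point 2 exceeds $C\sqrt{\log K}$. For large $n$, the exponent $\beta$ needed to match the oracle up to a constant is therefore $\Theta(\log K)$.

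## 7 Conclusion

We determined what a convex meta-objective can certify with a given number of parameters. Moments are optimal for every hidden-type model. For several biases, the resulting hierarchy has infinitely many steps, each attained by a fully online method.

Our lower bounds do not apply to non-convex meta-objectives. Two questions remain open: the behavior in the polylogarithmic windows between steps, and a general characterization for dense inputs.

# Appendix

App. A discusses previous work. App. B, App. C and App. D prove Prop. 5, Thm. 7 and Thm. 8, respectively.

## A Previous work

Def. 1 abstracts the approach of [6] and the online minimization of regret upper bounds in [13]. The exponential weights method of [2] covers non-convex families by maintaining a distribution over all meta-parameters, which in Ex. 1 means $2^{Kd}$ weights. A convex, second-moment formulation for clustered tasks is given in [11].

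Higher moments are known to reduce the number of points needed per task. For mixtures of $K$ regressions with Gaussian inputs, [14] uses tasks of size about $kK^{1/k}$, and [7] studies a related list-decoding problem. These are statistical results for well-specified models, whereas Thm. 6 is online and adversarial. Tensor lifts are also used for convex dictionary learning in [10].

The closest lower bound is [8, Cor. 1.4]. It shows, through statistical queries, that a bounded convex program detecting a $q$-wise uniform planting on $d$ variables has dimension $\tilde\Omega(d^{(q+1)/2})$. Its hypotheses are of an average-case kind, and its exponent is too small to locate the steps. Prop. 3 gives the exponent $q+1$, which is optimal.

The idea of reducing an arbitrary relaxation to a canonical hierarchy by a random restriction comes from [4], where the resource is the number of inequalities of a linear program. Here the resource is the dimension, and the convex set is arbitrary. Trace arguments like the one behind Eq. (3) are standard in dimension lower bounds for linear classes; see for instance [12].

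Limited independence also governs the limits of sum-of-squares relaxations [15]. In App. D we use its connection with the classical moment problem, as in [3], and we absorb small moment errors by hypercontractivity, as in [17].

## B Proof of Prop. 5

Let $e_r$ denote the elementary symmetric polynomial of degree $r$, with $e_0=1$.

**Lemma 9** (Sums and symmetric polynomials). *For every $z\in[-1,1]^n$,*
$$\sum_iz_i\le3\sqrt{kn}+\frac{2k-1}{2k}A+\lambda\,e_k(z)^2.$$

**Proof.** Let $p_l=\sum_iz_i^l$ and $\Delta=p_1-\sqrt{kn}$. We may assume $\Delta\ge2\sqrt{kn}$. This forces $k\le n$, and hence $\Delta-k\ge\sqrt{kn}$.

We claim that $re_r\ge\Delta e_{r-1}>0$ for $1\le r\le k$. If the claim holds for all indices below $r$, then $0<e_{r-l}\le(k/\Delta)^{l-1}e_{r-1}$ for $1\le l\le r$. Newton's identity and $|p_l|\le n$ give
$$re_r=\sum_{l=1}^r(-1)^{l-1}p_l\,e_{r-l}\ge e_{r-1}\Big(p_1-\frac{nk}{\Delta-k}\Big)\ge\Delta e_{r-1}.$$
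This proves the claim, so $k!\,e_k\ge\Delta^k$. We conclude by Young's inequality $\Delta\le\frac{2k-1}{2k}A+\frac{\Delta^{2k}}{2kA^{2k-1}}$. ∎

**Proof of Prop. 5.** For a bias $\mu_j$, let $z_{j,i}=-s_i\langle\mu_j,x_i\rangle\in[-1,1]$ and write $e_{r,i}=e_r(z_{j,1},\dots,z_{j,i})$. Since $e_{r,i}=e_{r,i-1}+z_{j,i}e_{r-1,i-1}$, we have $\langle\mu_j^{\otimes r},u_i^{(r)}\rangle=e_{r,i}$. Consider
$$\Phi_{j,i}=\sum_{r=0}^k\binom{n-i}{k-r}e_{r,i}^2,\qquad\text{so that}\qquad\Phi_{j,0}=\binom nk,\quad\Phi_{j,n}=e_k(z_j)^2.$$
Expanding the squares and using $z_{j,i}^2\le1$ and Pascal's rule, we get
$$\Phi_{j,i}-\Phi_{j,i-1}\le2z_{j,i}\sum_{r=1}^k\binom{n-i}{k-r}e_{r,i-1}\,e_{r-1,i-1}.$$
The right side, multiplied by $\lambda$ and summed over $j$, equals $-s_i\hat y_i(\theta_\mu,s)$. Summing over $i$ gives
$$-\sum_is_i\hat y_i(\theta_\mu,s)\ge\lambda\sum_je_k(z_j)^2-\lambda K\binom nk.$$
Since $\lambda K\binom nk\le\lambda Kn^k/k!=A/(2k)$, the statement follows from Lemma 9 applied to $z_j$. ∎

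## C Proof of Thm. 7

The upper bound follows from Thm. 6, from $k!\le k^k$, and from the scheme which always predicts zero.

For the lower bound, let $m$ be the largest power of two with $m\le\min\{n,(K/2)^{1/k}\}$. Then $m\ge\frac14\min\{n,K^{1/k}\}$.

We use a list $\mathcal C$ of $2m^k\le K$ vectors in $\{\pm1\}^m$ which is closed under negation and whose uniform distribution is $(2k+1)$-wise uniform. For $m=1$ take $\{\pm1\}$. For $m\ge2$ take the extended dual BCH code [1]. Its words are the additive characters of $\mathbb F_2\times\mathbb F_m^k$, evaluated at the $m$ points $(1,\xi,\xi^3,\dots,\xi^{2k-1})$, $\xi\in\mathbb F_m$.

The required uniformity holds because any set of at most $2k+1$ of these points is linearly independent over $\mathbb F_2$. Indeed, a vanishing subsum would give, by squaring, $\sum\xi^r=0$ for all $0\le r\le2k$, contradicting the invertibility of a Vandermonde matrix.

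The assumption on $D$ implies $m\le d$ and $\varepsilon(m,1,2k+1)\le1/2$. Fix sets $V_1,\dots,V_m$ as in Prop. 3. To each $\sigma\in\{\pm1\}^d$ we associate the biases
$$(\mu_c)_v=c_l\,\sigma_v\quad\text{for }v\in V_l,\qquad c\in\mathcal C.$$
We set the remaining entries to $1$ and repeat a bias if necessary to have $K$ of them. A scheme certifying $R$ provides a point $\theta_\sigma$ for these biases. We apply Prop. 3 to these points, with $b=1$ and $q=2k+1$. Let $I=\{v(1),\dots,v(m)\}$, where $v(l)\in V_l$, and let $\bar\theta$ correspond to the uniform distribution.

Fix $n$ inputs in $I$, each coordinate being used at least $\lfloor n/m\rfloor$ times. Let $Y_l$ be the sum of the labels at $v(l)$. The error of the best bias is
$$n-\max_{c\in\mathcal C}\sum_lc_l\,\sigma_{v(l)}Y_l\ \in\ [\,n-\|Y\|_1,\ n\,].$$
Let $\pi'$ be the law of $(c_l\,\mathrm{sign}\,Y_l)_l$ for uniform $c\in\mathcal C$, with $\mathrm{sign}\,0=1$. This law is $(2k+1)$-wise uniform, and under it the error above is always $n-\|Y\|_1$. By Eq. (2), for every choice of labels,
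$$\mathcal E(Z,\bar\theta)\le R+n-\tfrac12\|Y\|_1.$$

For uniform labels, the left side has mean at least $n$. A sum of $l$ independent signs has mean absolute value at least $\sqrt{l/2}$ [19]. Therefore
$$R\ge\frac m2\sqrt{\frac{\lfloor n/m\rfloor}2}\ge\frac{\sqrt{mn}}4\ge\frac18\min\{n,K^{1/(2k)}\sqrt n\}.\qquad\blacksquare$$

## D Proof of Thm. 8

We first solve an extremal problem in Gaussian space. Let $W$ be a standard Gaussian vector in $\mathbb R^J$. Let $\gamma_k(J)$ be the infimum of $\mathbb EF(W)$ over polynomials $F$ of degree at most $2k$ such that $F(x)\ge\max\{0,x_1,\dots,x_J\}$ for all $x$.

**Lemma 10** (Polynomial majorants of the maximum).

1. *For fixed $k$ and $J\to\infty$, we have $\gamma_k(J)\ge(1-o(1))(k!\,J)^{1/(2k)}$.*
2. *If $J\ge2(2e)^k$, then $\gamma_k(J)\ge(1-1/e)\sqrt{k/e}\,(J/2)^{1/(2k)}$.*

**Proof.** Let $h_r$ be the orthonormal Hermite polynomials, so that $xh_r=\sqrt{r+1}\,h_{r+1}+\sqrt r\,h_{r-1}$. We use a classical quadrature rule: if $h_k(a)\ne0$, there is a probability measure $P_a$ which has the Gaussian moments up to order $2k$ and has mass at least $1/\sum_{r\le k}h_r(a)^2$ at $a$.

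To verify it, take the symmetric tridiagonal matrix on the indices $0,\dots,k$ with off-diagonal entries $\sqrt1,\dots,\sqrt k$. Let its diagonal be zero, except for the last entry $\sqrt{k+1}\,h_{k+1}(a)/h_k(a)$. Let $P_a$ be its spectral measure at index $0$. The vector $(h_r(a))_{r\le k}$ is an eigenvector with eigenvalue $a$, which gives the mass. A closed walk from $0$ of length at most $2k$ can neither use the last diagonal entry nor reach the index $k+1$. By the recurrence, this gives the moments.

*Point 1.* Let $a$ be the largest solution of $\sum_{r\le k}h_r(a)^2=J$. Then $a\sim(k!\,J)^{1/(2k)}$, and $h_k(a)\neq0$ for large $J$. With $p=1/J$, write $P_a=p\,\delta_a+(1-p)P'$.

Fix an integer $M\ge2$. Let $\xi\in\{0,1\}^J$ be the indicator of a random subset which is uniform given its size. The size is $0$, $1$ or $M$, with respective probabilities
$$\frac{1-p}M,\qquad1-\frac{1-p}{M-1},\qquad\frac{1-p}{M(M-1)}.$$
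A direct computation gives $\mathbb E\xi_j=p$ and $\mathbb E\xi_j\xi_{j'}=p^2$ for $j\ne j'$. Given $\xi$, let $X_j=a$ if $\xi_j=1$, and draw the other coordinates independently from $P'$. Every admissible $F$ then satisfies $\mathbb EF(X)\ge(1-1/M)\,a$.

For $1\le r\le2k$, the polynomial $h_r$ has mean zero under $P_a$, so $\mathbb E[h_r(X_j)\mid\xi]=h_r(a)(\xi_j-p)/(1-p)$. Let $h_\alpha(x)=\prod_jh_{\alpha_j}(x_j)$, where $1\le|\alpha|\le2k$ and $\alpha$ has $s$ non-zero entries. Then
$$\mathbb Eh_\alpha(X)=(1-p)^{-s}\Big(\prod_jh_{\alpha_j}(a)\Big)\ \mathbb E\prod_{j:\alpha_j>0}(\xi_j-p).$$
This vanishes for $s\le2$. For $s\ge3$, the product of Hermite values is $O(a^{2k})=O(J)$. The last expectation is at most $((M+1)/J)^s$ in absolute value, because any $l$ of the $\xi_j$ all equal one with probability at most $(M/J)^l$.

There are $O(J^s)$ such multi-indices, so
$$\sum_{1\le|\alpha|\le2k}\big(\mathbb Eh_\alpha(X)\big)^2=\sum_{s=3}^{2k}O(J^{2-s})=O(1/J),$$
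with constants depending only on $k$ and $M$. We expand $F$ in the Hermite basis and apply the Cauchy–Schwarz inequality. Lemma 1 and $F\ge0$ give
$$\mathbb EF(X)\le\mathbb EF(W)+O(J^{-1/2})\|F\|_2\le\big(1+O(J^{-1/2})\big)\,\mathbb EF(W).$$
The claim follows by letting $J\to\infty$ and then $M\to\infty$.

*Point 2.* Let $a^2=(k/e)(J/2)^{1/k}$ with $a>0$, and let $\zeta=k/a^2\le1/2$. Mehler's formula gives
$$\sum_{r\le k}h_r(a)^2\le\zeta^{-k}\sum_{r\ge0}\zeta^rh_r(a)^2=\frac{\zeta^{-k}\,e^{a^2\zeta/(1+\zeta)}}{\sqrt{1-\zeta^2}}\le\frac J{\sqrt3}.$$
After increasing $a$ slightly if $h_k(a)=0$, the measure $P_a$ has mass at least $1/J$ at $a$. If $X$ has independent coordinates with law $P_a$, then $\mathbb EF(W)=\mathbb EF(X)\ge(1-1/e)\,a$. ∎

**Proof of Thm. 8.** *Upper bounds.* Apply point 1 of Thm. 4 and Thm. 6 with $D=2d^{2k}$, and let $d\to\infty$. This gives $\mathfrak R_{2k+1}\le\mathfrak R_{2k}\le A+3\sqrt{kn}$, which implies both upper bounds.

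*Reduction to limited independence.* Let $c_1,\dots,c_K\in\{\pm1\}^n$ and let $\nu$ be $q$-wise uniform on $\{\pm1\}^n$. Define $\pi_y$ by drawing $z\sim\nu$ and giving every node of length $i-1$ the type $(c_{j,i}\,y_iz_i)_{j=1}^K$. Any $q$ nodes involve at most $q$ of the signs $y_iz_i$, and these are uniform whatever $y$ is. The family is thus feasible in Eq. (4), so
$$\mathfrak R_q\ge\mathbb E_{z\sim\nu}\max_j\langle c_j,z\rangle. \tag{6}$$
Taking $c_2=-c_1$ and $\nu$ uniform on $\{c_1,c_2\}$ gives $\mathfrak R_1\ge n$. Since $\mathfrak R_1\le\mathfrak R_0\le n$, both equal $n$.

*Passage to Gaussian space.* Let $J=K-1$. Split the $n$ positions into $2^J$ classes indexed by $\zeta\in\{\pm1\}^J$, of sizes $n_\zeta=2^{-J}n+O(1)$. Set $c_{j,i}=\zeta_j$ for $i$ in class $\zeta$ and $j\le J$, and set $c_K=-c_1$.

Let $Y_\zeta$ be the sum of the $z_i$ in class $\zeta$, divided by $\sqrt{n_\zeta}$. Then $\langle c_j,z\rangle/\sqrt n=(O_nY)_j$ for $j\le J$, where $(O_n)_{j\zeta}=\zeta_j\sqrt{n_\zeta/n}$. The matrices $O_n$ converge to a matrix $O$ with orthonormal rows.

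By linear programming duality, the maximum over $\nu$ of the right side of Eq. (6) equals the smallest uniform mean of a polynomial of degree at most $q$ dominating $\max_j\langle c_j,z\rangle$ on the cube. Averaging over permutations within the classes turns such a polynomial into a polynomial in $Y$ of no larger degree. For $q=2k+1$, we obtain polynomials $F_n$ of degree at most $2k+1$ with
$$F_n(Y)\ge\max\{0,(O_nY)_1,\dots,(O_nY)_J\},\qquad\mathbb E_{\rm unif}F_n(Y)\le\mathfrak R_{2k+1}/\sqrt n.$$
The right side of the second inequality is bounded in $n$. Every point of $\mathbb R^{2^J}$ is a limit of possible values of $Y$, and the moments of $Y$ converge to the standard Gaussian ones.

The coefficients of $F_n$ are bounded. Otherwise, normalizing them and passing to a subsequence would produce a non-zero, non-negative polynomial with Gaussian mean zero, which is impossible. We may therefore take a limit $F$ along a subsequence attaining $\liminf_n\mathfrak R_{2k+1}/\sqrt n$.

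The polynomial $F$ is non-negative everywhere, so its degree is even, and hence at most $2k$. Integrating it over the kernel of $O$ w.r.t. the Gaussian measure gives a polynomial admissible for $\gamma_k(J)$, with the same mean. Thus
$$\liminf_{n\to\infty}\mathfrak R_{2k+1}/\sqrt n\ge\gamma_k(K-1).$$

Both lower bounds now follow from Lemma 10. For the second, note that $K\ge12^k$ implies $J\ge2(2e)^k$, that $(J/2)^{1/(2k)}\ge K^{1/(2k)}/2$, and that $(1-1/e)/(2\sqrt e)>1/6$. ∎
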